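\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}

\def\R{\mathbb{R}}
\def\A{\mathbb{A}}
\def\mc{\mathcal}
\def\mb{\mathbf}
\def\ol{\overline}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\GDA{\textbf{\texttt{GT-GDA}}}
\def\GDAl{\textbf{\texttt{GT-GDA-Lite}}}
\def\SK{\textbf{\texttt{SK-DA}}}

\begin{document}
\title{The price of determinism in distributed saddle point problems with tall coupling matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many bits $n$ nodes must exchange to solve $\min_{\mb x}\max_{\mb y}\{G(\mb x)+\langle\mb y,\ol P\mb x\rangle-H(\mb y)\}$, where the tall matrix $\ol P\in\R^{p_y\times p_x}$ is an average of private matrices. The methods of Qureshi and Khan either transmit these matrices, or transmit vectors of length $p_y$ for a number of rounds that grows with the condition number $\gamma$ of $\ol P$. We ask whether $\gamma$ has to multiply the long dimension, and show that the answer depends on whether the nodes can flip coins. Let $\kappa$ be the condition number of $H$. In polynomially large dimensions, every deterministic protocol needs $\Omega(n\gamma\sqrt\kappa\,p_y\log\frac1\epsilon)$ bits to reach accuracy $\epsilon$, whatever its messages and local computations. This is tight up to logarithmic factors. In contrast, $\mc O(\log p_y)$ coin flips at one node reduce the cost to $\wt{\mc O}(n\sqrt\kappa\,(p_y+\gamma p_x))$. For tall matrices, randomization thus saves essentially the entire factor $\gamma$, already with two nodes and constant accuracy.
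\end{abstract}

\section{Introduction}
Many estimation problems have a saddle point form with one primal variable per parameter and one dual variable per sample, so the dual vector is by far the longer one. Qureshi and Khan~\cite{QK} study such problems over a strongly connected network of $n$ nodes:
\[
\mb P:\ \min_{\mb x\in\R^{p_x}}\max_{\mb y\in\R^{p_y}}\ G(\mb x)+\langle\mb y,\ol P\mb x\rangle-H(\mb y).
\]
Here $G$, $H$, and $\ol P$ are the averages of functions $g_i$, $h_i$ and matrices $P_i$ known only to node~$i$. The function $G$ is convex, $H$ is strongly convex, and $\ol P$ has full column rank, so that $p_y\ge p_x$.

The rank condition concerns only the average. The $P_i$'s may nearly cancel along some directions, and no node can see which ones. Two ways of dealing with this appear in~\cite{QK}. The method \GDA{} runs consensus on the matrices, with messages of $p_xp_y$ numbers. The method \GDAl{} sends only vectors, but it sends one of length $p_y$ in every iteration, and the number of iterations grows with the condition number $\gamma$ of $\ol P$. Yet $\gamma$ is a property of the small matrix $\ol P^\top\ol P$. This leads to our question: \emph{short of exchanging the matrices, must the network pay for the conditioning of $\ol P$ in long vectors?}

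\subsection{Related work}
Linear convergence for the centralized version of $\mb P$ is shown in~\cite{DH}. Accelerated methods and oracle lower bounds appear in~\cite{KGR,KB}. For linear $G$, these methods use about $\gamma\sqrt\kappa\log\frac1\epsilon$ products with $\ol P$, and in a network each product requires averaging a long vector. Lower bounds on communication rounds, such as~\cite{AS,BSG}, restrict the operations that the nodes may perform. For linear systems accessed through matrix-vector products, randomization does not improve the dependence on the condition number~\cite{DEM}.

Bit complexity without such restrictions was introduced by Tsitsiklis and Luo~\cite{TL}. Alistarh and Korhonen~\cite{AK} extend their bound to many nodes and leave the dependence on the condition number open. Algorithms that trade dimension against conditioning are given in~\cite{ADA}. For regression, see~\cite{VWW,Gh} when the rows are divided among the nodes, and~\cite{LLW} when the matrix is a sum of local matrices. None of the lower bounds in these works grows polynomially with the condition number. The closest separation that we know is in~\cite{VWW}, where randomization saves a factor of up to the number of nodes in solving a linear system exactly. That gap disappears for two nodes.

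We use several known ideas. Our hard instances perturb the classical chain quadratic~\cite{Nes}. Our adversary maintains thick sets and projects out coordinates of low entropy, as in the simulation argument of Raz and McKenzie~\cite{RM}. Our algorithm combines sketched preconditioning~\cite{RT,PW}, inexact acceleration~\cite{SLB}, and Newman's sampling argument~\cite{New}.

\subsection{Main contributions}
\textbf{Tight deterministic complexity.} We prove that deterministic protocols need $\Omega(n\gamma\sqrt\kappa\,p_y\log\frac1\epsilon)$ bits when the dimensions are polynomially large, and we match this up to logarithms. No span, linearity, or oracle assumption is made. This is the main technical result.

\textbf{A randomized method below this bound.} We describe a sketched descent ascent method, \SK, in which $\gamma$ multiplies only the short dimension $p_x$. It applies to general smooth $G$ and $H$, and it never transmits a matrix.

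\textbf{Separation.} Determinism thus costs a factor of $\gamma$, up to logarithms. On a family of problems of polynomial size, $\Theta(\log\gamma)$ coin flips are necessary and sufficient to remove this factor.

\subsection{Notation and paper organization}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mb e_l$ for the coordinate vectors. The letters $c,C$ denote positive absolute constants. Section~\ref{s:alg} gives examples and describes \SK. Section~\ref{s:main} states the results, Section~\ref{s:ana} proves them, and Section~\ref{s:con} concludes.

\section{Motivation and Algorithm Description}\label{s:alg}
\subsection{Some useful examples}
\textbf{Regression on aggregated features.} Suppose that $n$ servers each record $p_x$ kinds of events for the same $p_y$ users. The feature matrix is then the sum of the local tables. Weighted least squares on these features is an instance of $\mb P$ with quadratic $H$ and $p_y\gg p_x$. The primal problems in our lower bound are weighted least squares problems.

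\textbf{Regularized learning.} Replacing the squares by a smooth, strongly convex loss and adding a smooth convex regularizer gives $\min_{\mb x}H^*(\ol P\mb x)+G(\mb x)$, where $H^*$ is the conjugate of $H$. This is the primal form of $\mb P$.

\subsection{Algorithm development and description}
We use the scaling of Assumptions~\ref{a1}--\ref{a3} below. All nodes hold the same iterates. They obtain $\nabla G$, $\nabla H$, and products with $\ol P$ or $\ol P^\top$ by averaging local vectors. An average is \emph{long} if the vectors have $p_y$ entries, and \emph{short} if they have $\mc O(p_x)$ entries.

Let $f$ be $1$-strongly convex and $L$-smooth, and let $\psi$ be closed, proper, and convex. Set $\mc T(\mb v):=\mathrm{prox}_{\psi/L}(\mb v-\nabla f(\mb v)/L)$. The accelerated method for $f+\psi$ starts from $\mb u^{-1}=\mb u^0=\mc T(\mb 0)$ and iterates
\begin{equation}\label{acc}
\mb u^{k+1}=\mc T\Big(\mb u^k+\tfrac{\sqrt L-1}{\sqrt L+1}(\mb u^k-\mb u^{k-1})\Big).
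\end{equation}
We apply it to the dual of $\mb P$, with $f=H$, $L=\kappa$, and $\psi(\mb y)=G^*(-\ol P^\top\mb y)$. Put $Q:=\ol P^\top\ol P/\kappa$ and $\mb v:=\mb y-\nabla H(\mb y)/\kappa$. Then
\begin{align}
\mb x(\mb y)&:=\arg\min_{\mb x}\ G(\mb x)+\langle\mb v,\ol P\mb x\rangle+\tfrac12\mb x^\top Q\mb x,\label{xy}\\
\mc T(\mb y)&=\mb v+\ol P\mb x(\mb y)/\kappa.\label{Ty}
\end{align}
Indeed, the right side $\mb y^+$ of~\eqref{Ty} satisfies $\nabla G(\mb x(\mb y))=-\ol P^\top\mb y^+$, which implies $\kappa(\mb v-\mb y^+)\in\partial\psi(\mb y^+)$.

The ill-conditioning of $\ol P$ is now confined to~\eqref{xy}. We precondition this problem with $\wt Q:=(S\ol P)^\top(S\ol P)/\kappa$, where $S$ is known to all nodes. If $S$ has $\mc O(p_x)$ rows, a product with $\wt Q$ takes two short averages, because $S\ol P$ is the average of the $SP_i$'s. Algorithm~\ref{algo} describes the method. Each of the three loops runs until its error is polynomially small in the problem parameters.

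\begin{algorithm}[h]
\caption{\SK{} with sketch $S$}\label{algo}
\begin{algorithmic}[1]
\Function{Step}{$\mb y$}
\State $\mb v\gets\mb y-\nabla H(\mb y)/\kappa$,\quad $\mb x\gets\mb 0$
\For{logarithmically many rounds}
\State $\mb b\gets\ol P^\top(\mb v+\ol P\mb x/\kappa)-\wt Q\mb x$
\State $\mb x\gets\arg\min_{\mb z}G(\mb z)+\langle\mb b,\mb z\rangle+\frac12\mb z^\top\wt Q\mb z$, by \eqref{acc}
\EndFor
\State \Return $(\mb x,\ \mb v+\ol P\mb x/\kappa)$
\EndFunction
\State Compute $\wh{\mb y}$ by \eqref{acc}, with $\mc T$ the second output of \textsc{Step}
\State $\wh{\mb x}\gets$ the first output of \textsc{Step}$(\wh{\mb y})$
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{s:main}
We begin with the communication model and the problem class.

\begin{definition}[Protocols]
In a protocol, nodes send bits over the links of the network. The bits sent so far determine whether the protocol has ended and, if not, who sends next and on which link. Each bit, and each final output, is an arbitrary function of the node's data, the bits it has seen, and its coin flips. A deterministic protocol has no coin flips. The cost is the largest total number of bits sent, over all admissible instances and coin outcomes.
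\end{definition}

Fix $n\ge2$, $\gamma\ge2$, and $\kappa\ge1$, and let $\Gamma:=\gamma\sqrt\kappa$. An instance is \emph{admissible} if it satisfies the following.

\begin{assump}[Smoothness and convexity]\label{a1}
$G$ is convex and $\gamma^2$-smooth. $H$ is $1$-strongly convex and $\kappa$-smooth.
\end{assump}

\begin{assump}[Coupling matrix]\label{a2}
The $p_x$ singular values of $\ol P$ lie in $[\sqrt\kappa,\gamma\sqrt\kappa]$.
\end{assump}

\begin{assump}[Bounded data]\label{a3}
The saddle point satisfies $\|\mb x^*\|,\|\mb y^*\|\le1$. For all $i$, $\|P_i\|\le n\Gamma$, the functions $g_i,h_i$ are $n\Gamma^2$-smooth, and $\|\nabla g_i(\mb 0)\|,\|\nabla h_i(\mb 0)\|\le n\Gamma^2$.
\end{assump}

The first two assumptions are those of~\cite{QK} after rescaling $\mb x$ and $\mb y$. In the notation used there, $\kappa=L_2/\mu$ and $\gamma=\max\{\sigma_M,\sqrt{L_1L_2}\}/\sigma_m$. The third makes finite precision meaningful. Its factor $n$ allows a single node to hold all of $\ol P$.

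\subsection{Results for deterministic protocols}
\begin{theorem}[Lower bound]\label{th1}
There are absolute constants $c,C>0$ such that the following holds. Let $0<\epsilon\le10^{-5}$, $\Gamma\ge C$, and
\[
p_x\ge Cn^2(\Gamma/\epsilon)^3,\qquad p_y\ge\max\{2p_x,\ Cn^3(\Gamma/\epsilon)^5\}.
\]
Consider a deterministic protocol in which node~$1$ outputs $\wh{\mb x}$ with $\|\wh{\mb x}-\mb x^*\|\le\epsilon$ on every admissible instance. Its cost is at least
\[
c\,n\,\gamma\sqrt\kappa\,p_y\log\tfrac1\epsilon .
\]
This holds even if every bit is heard by all nodes, and all nodes have the same known linear $g_i$ and quadratic $h_i$.
\end{theorem}

For $\epsilon\in(0,1)$, let $\ell:=\log(n\Gamma p_y/\epsilon)$. A protocol is \emph{$\epsilon$-accurate} if every node outputs $(\wh{\mb x},\wh{\mb y})$ with $\|\wh{\mb x}-\mb x^*\|+\|\wh{\mb y}-\mb y^*\|\le\epsilon$.

\begin{theorem}[Matching upper bound]\label{th2}
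On every strongly connected network, \SK{} with $S=I$ is deterministic and $\epsilon$-accurate, at cost $\mc O(n\gamma\sqrt\kappa\,p_y\ell^3)$.
\end{theorem}

\begin{rmk}[Compression]
Theorem~\ref{th1} covers every deterministic combination of quantization, sparsification, error feedback, low-rank approximation, preconditioning, and exact local solves. In the worst case, none of these improves on accelerated exchange of full vectors by more than logarithmic factors.
\end{rmk}

\begin{rmk}[Range of dimensions]\label{r:dim}
Some lower bound on $p_x$ is necessary. When only the $P_i$'s are private, the nodes can exchange them with $\mc O(np_xp_y\ell)$ bits, which is cheaper if $p_x\ell\ll\Gamma$. For fixed $n$ and $\epsilon$, our proof needs $p_x$ of order $\Gamma^3$. We do not determine the deterministic cost for smaller $p_x$.
\end{rmk}

\subsection{Results for randomized protocols}
\begin{theorem}[Sketching]\label{th3}
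On every strongly connected network, \SK{} can be run with $\mc O(\log p_y)$ coin flips at one node so that it is $\epsilon$-accurate with probability at least $2/3$ on every admissible instance, at cost
\[
\mc O\big(n\sqrt\kappa\,(p_y\ell^3+\gamma p_x\ell^4)\big).
\]
\end{theorem}

\begin{cor}[Separation]\label{cor}
Fix $n$, $\kappa$, and $\epsilon=10^{-6}$. Let $\gamma\to\infty$ with $p_x=\lceil a\gamma^3\rceil$ and $p_y=\lceil a\gamma^5\rceil$, where $a=a(n,\kappa)$ is large enough. Deterministic $\epsilon$-accurate protocols need $\Omega(\gamma p_y)$ bits. With success probability $2/3$, the cost $p_y(\log\gamma)^{\mc O(1)}$ is achievable with $\mc O(\log\gamma)$ coin flips, and it requires $(1-o(1))\log_2\gamma$ coin flips.
\end{cor}

\begin{rmk}[No hard distribution]
By Theorem~\ref{th3}, for every distribution on instances, some fixed outcome of the coins succeeds cheaply with probability $2/3$. Hence Theorem~\ref{th1} does not follow from any lower bound that also holds for randomized protocols. Its hard instance has to be built against the given protocol.
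\end{rmk}

\section{Complexity analysis}\label{s:ana}
\subsection{Lower bound for deterministic protocols}
We pair up the nodes and give each pair two matrices that almost cancel. What survives in the average is a chain $\sum_t\mb u_t(\mb e_{\pi_t}-\mb e_{\pi_{t+1}})^\top$ with orthogonal vectors $\mb u_t$. A pair that has sent few bits cannot exclude one more link, so an adversary can keep extending the chain. Earlier messages, such as checksums over all columns, may forbid an exact extension. The adversary escapes them by giving up control of small blocks of entries, placed so that their total effect has small spectral norm.

\subsubsection{The instances}
Let $q:=2^{14}$ and $\A:=\{-\frac{q-1}2,-\frac{q-3}2,\dots,\frac{q-1}2\}$. There is an absolute constant $C_0\ge1$ such that, for $s\ge d$, a uniformly random matrix in $\A^{s\times d}$ has norm at most $C_0q\sqrt s$ with probability at least $1/2$~\cite[Thm.~4.4.5]{Ver}. Set
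\begin{gather*}
K:=\lfloor n/2\rfloor,\quad m:=\Big\lfloor\frac{\Gamma}{8C_0q}\Big\rfloor,\quad T:=\Big\lfloor\frac m4\ln\frac1\epsilon\Big\rfloor,\\
J:=T+m,\quad R:=\lceil K\Gamma^2/\epsilon^2\rceil,\quad d:=64KRJ,\\
s:=\lfloor p_y/(2R)\rfloor,\quad N:=Rs,\quad \rho:=m/\sqrt N.
\end{gather*}
For large $C$, the hypotheses of Theorem~\ref{th1} give $m\ge3$, $T\ge2m$, $d\le\min\{p_x,s\}$, and $p_y/4\le N\le p_y-p_x$. Since $J\le R$, we have $N\ge Rd\ge\max\{J^3,10^{20}\}$, and hence
\begin{equation}\label{classes}
16\,(2q^2N+1)^J\le2^N .
\end{equation}

Divide the rows of an $N\times d$ matrix into $R$ \emph{bands} of $s$ rows. A \emph{cell} is the intersection of a band and a column. Let $\mc D\subseteq\A^{N\times d}$ consist of the matrices whose bands all have norm at most $C_0q\sqrt s$. Then $|\mc D|\ge2^{-R}q^{Nd}$, and each matrix in $\mc D$ has norm at most $C_0q\sqrt N$.

For $k\le K$, pair $k$ consists of nodes $2k-1$ and $2k$. They hold $X_{2k-1}=A_k$ and $X_{2k}=-B_k$, where $A_k,B_k\in\mc D$. If $n$ is odd, $X_n=0$. We pad these matrices with zeros to size $(p_y-p_x)\times p_x$, write $\mb y=(\mb y',\mb y'')$ with $\mb y''\in\R^{p_x}$, and define
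\begin{gather*}
P_i:=\begin{bmatrix}n\rho X_i\\ \sqrt\kappa\,I\end{bmatrix},\qquad g_i(\mb x):=-\tfrac{\sqrt m}2x_1,\\
h_i(\mb y):=\tfrac12\|\mb y'\|^2+\tfrac\kappa2\|\mb y''\|^2 .
\end{gather*}
Assumption~\ref{a1} and the local bounds in Assumption~\ref{a3} hold. The upper block of $\ol P$ is $M:=\rho\sum_k(A_k-B_k)$, and Assumption~\ref{a2} holds whenever $\|M\|\le\Gamma/2$. The saddle point is given by $\mb y''=\mb x/\sqrt\kappa$ and
\begin{equation}\label{kkt}
\begin{bmatrix}I&M^\top\\-M&I\end{bmatrix}\begin{bmatrix}\mb x\\ \mb y'\end{bmatrix}=\frac{\sqrt m}2\begin{bmatrix}\mb e_1\\ \mb 0\end{bmatrix}.
\end{equation}

A \emph{chain of length $j$} is a matrix
\[
D=\sum_{t=1}^{j-1}\mb u_t(\mb e_{\pi_t}-\mb e_{\pi_{t+1}})^\top,
\]
where $\pi_1=1,\pi_2,\dots,\pi_j$ are distinct columns, and the $\mb u_t\in\mathbb Z^N$ are pairwise orthogonal with $\|\mb u_t\|\ge\sqrt N$ and $\|\mb u_t\|_\infty\le q$.

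\begin{lem}[Solutions along a chain]\label{l:chain}
Let $M=\rho D$, where $D$ is a chain of length $j\ge m$, and let $(\mb x,\mb y')$ solve~\eqref{kkt}. Then $\|M\|\le\Gamma/4$, $\|\mb x\|^2+\|\mb y'\|^2\le3/8$, and $\mb x$ is supported on $\pi_1,\dots,\pi_j$. If $j=J$, then
\[
\Big(\sum_{t>T}x_{\pi_t}^2\Big)^{1/2}\ge\tfrac12\epsilon^{3/4}.
\]
\end{lem}

\begin{proof}
By orthogonality, $M^\top M$ is the Laplacian of the path $\pi_1,\dots,\pi_j$ with weights $\omega_t=\rho^2\|\mb u_t\|^2\in[m^2,q^2m^2]$. Thus $\|M\|\le2qm\le\Gamma/4$. Since $(I+M^\top M)\mb x=\frac{\sqrt m}2\mb e_1$, the vector $\mb x$ vanishes off the path.

Write $\xi_t:=x_{\pi_t}$ and $\tau_t:=\sum_{r\ge t}\xi_r$. Summing the equations over tails of the path gives
\[
\tau_1=\sqrt m/2,\qquad \omega_t(\xi_t-\xi_{t+1})=\tau_{t+1}\quad(t<j).
\]
By backward induction all $\xi_t$ have the same sign, so they are positive. Hence $\xi_{t+r}\ge\xi_t-r\tau_t/m^2$. If $t+m-1\le j$, summing over $0\le r<m$ gives $\tau_t\ge m\xi_t-\tau_t/2$, that is,
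\begin{equation}\label{slow}
\xi_t\le\frac{3\tau_t}{2m}.
\end{equation}
With $t=1$ we get $\|\mb x\|^2+\|\mb y'\|^2=\frac{\sqrt m}2\xi_1\le3/8$.

If $j=J$, then~\eqref{slow} and $m\ge3$ give $\tau_{t+1}\ge e^{-3/m}\tau_t$ for all $t\le T$. Therefore $\tau_{T+1}\ge\frac{\sqrt m}2\epsilon^{3/4}$. This sum has $m$ terms, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsubsection{Adding a link}
The next lemma finds a long vector that can be moved from one column to another, while leaving many possibilities for the second column.

\begin{lem}[Linking]\label{l:link}
Let $\mc F\subseteq\A^N\times\A^N$ and $\mc F_{\mb a}:=\{\mb b:(\mb a,\mb b)\in\mc F\}$. Suppose that $|\mc F_{\mb a}|\ge(q/4)^N$ for at least $\frac18(q/128)^N$ vectors $\mb a$. Let $\mc U$ be a set of at most $J$ integer vectors with entries in $[-q,q]$. Then there are $\mb a,\mb a'\in\A^N$ such that $\mb u:=\mb a'-\mb a$ is orthogonal to $\mc U$, $\|\mb u\|\ge\sqrt N$, and at least $(q/64)^N$ vectors $\mb b$ satisfy
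\[
(\mb a,\mb b)\in\mc F\quad\text{and}\quad(\mb a+\mb u,\mb b-\mb u)\in\mc F.
\]
\end{lem}

\begin{proof}
Classify the given vectors $\mb a$ by their inner products with the members of $\mc U$. Each inner product takes at most $2q^2N+1$ values. By~\eqref{classes}, some class has at least $2(q/256)^N$ members.

The number of integer vectors of norm at most $\sqrt N$ is at most $e^N(\sum_{z\in\mathbb Z}e^{-z^2})^N\le8^N$. We can therefore greedily select $2(q/2048)^N=2\cdot8^N$ members of this class at pairwise distance at least $\sqrt N$.

For the selected vectors, the sets $\mb a+\mc F_{\mb a}$ have total size at least $2(2q)^N$. They all lie in $\A^N+\A^N$, which has at most $(2q)^N$ elements. The sizes of their pairwise intersections thus sum to at least $(2q)^N$. There are at most $2\cdot64^N$ pairs, so some intersection $(\mb a+\mc F_{\mb a})\cap(\mb a'+\mc F_{\mb a'})$ has at least $\frac12(q/32)^N\ge(q/64)^N$ elements. For each element $\mb w$ of it, take $\mb b=\mb w-\mb a$.
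\end{proof}

\subsubsection{The adversary}
Fix a deterministic protocol in which all bits are public. Each bit depends only on the earlier bits and on one node's input. Hence the inputs consistent with a partial transcript form a product set $\prod_k(\mc A_k\times\mc B_k)$, with $\mc A_k,\mc B_k\subseteq\mc D$.

For each pair, the adversary declares some cells \emph{erased}. The other cells are \emph{live}. A \emph{pattern} assigns values in $\A$ to the entries of the live cells. A \emph{fiber} of a set $\mc Z$ of patterns in column $l$ is a maximal nonempty subset of patterns that agree outside column~$l$. We call $\mc Z$ \emph{$\theta$-thick} in column $l$ if all these fibers have size at least $\theta$. We use two facts.
\begin{itemize}
\item[(F1)] If $\mc Z$ is $\theta$-thick in column $l$ and $\mc Z'\subseteq\mc Z$ has $|\mc Z'|\ge\alpha|\mc Z|$, then at least half of $\mc Z'$ lies in fibers of $\mc Z'$ of size at least $\alpha\theta/2$. This holds because there are at most $|\mc Z|/\theta$ fibers.
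\item[(F2)] Deleting a cell outside column $l$ from all patterns preserves $\theta$-thickness in column $l$. Indeed, each old fiber maps injectively into a new one, and every new fiber receives an old one.
\end{itemize}

\begin{definition}[Position]\label{d:pos}
A position at stage $j$ consists of a partial transcript and, for each pair $k$, a set of erased cells, a nonempty set $\mc Z_k$ of patterns, and a matrix $D_k$, such that:
\begin{itemize}
\item[(i)] $\sum_kD_k$ is a chain of length $j$, and every $D_k$ vanishes outside the chain columns $\pi_1,\dots,\pi_j$;
\item[(ii)] for each $Z\in\mc Z_k$, there are $A\in\mc A_k$ and $B\in\mc B_k$ with $A=Z+D_k$ and $B=Z$ on the live cells of pair $k$;
\item[(iii)] counting over all pairs together, each column has at most one erased cell, and the chain columns have none;
\item[(iv)] every $\mc Z_k$ is $(q/64)^N$-thick in column $\pi_j$.
\end{itemize}
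\end{definition}

\begin{lem}[Extending the chain]\label{l:adv}
There are positions at stages $1,\dots,J$, each of which extends the transcript and the chain of the previous one. At stage $j$, the transcript either has $(j-1)KN$ bits or is complete.
\end{lem}

\begin{proof}
Let $v_k$ be the number of entries in the live cells of pair $k$, and define the deficiency
\[
\Phi:=\sum_{k=1}^K\log_2\frac{q^{v_k}}{|\mc Z_k|}\ge0 .
\]
At stage $1$, the transcript is empty, nothing is erased, and $D_k=0$. Applying (F1) to $\mc D\subseteq\A^{N\times d}$ gives sets $\mc Z_k\subseteq\mc D$ that satisfy (iv), with $\Phi\le K(R+1)\le2KN$. We pass from stage $j<J$ to stage $j+1$ in four steps.

\emph{Step 1 (communication).} Run the protocol for $KN$ more bits, or until it ends. A bit sent by a node of pair $k$ splits $\mc A_k$ or $\mc B_k$ in two. For one of its two values, property (ii) survives for at least half of $\mc Z_k$. Choose that value and keep those patterns. Bits sent by an unpaired node are determined by the transcript.

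Some pair $k^*$ sends at most $N$ of these bits. By (F1), after discarding at most half of $\mc Z_{k^*}$, this set is $\frac12(q/128)^N$-thick in column $\pi_j$. The step increases $\Phi$ by at most $KN+1$.

\emph{Step 2 (erasure).} Call a column \emph{unused} if it is not a chain column and has no erased cell in any pair. Let $Z$ be uniform on $\mc Z_k$, and let $\mathsf H$ denote Shannon entropy in bits. Suppose that, for some $k$ and some cell in an unused column,
\begin{equation}\label{erase}
\mathsf H(Z_{\mathrm{cell}}\mid Z_{\text{other live cells}})<s(\log_2q-1).
\end{equation}
Erase this cell for pair $k$, and delete it from all patterns in $\mc Z_k$. The logarithm of the size of the new set is at least
\[
\mathsf H(Z_{\text{other live cells}})>\log_2|\mc Z_k|-s(\log_2q-1),
\]
so $\Phi$ decreases by more than $s$. Repeat until no such cell remains. Properties (i)--(iii) are preserved. By (F2), so is the thickness of $\mc Z_{k^*}$ in column $\pi_j$.

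\emph{Step 3 (a new column).} Let $\pi_{j+1}$ be an unused column. We check below that one exists. Inequality~\eqref{erase} fails for all $R$ cells of this column. By the chain rule, and since conditioning reduces entropy, every pair satisfies
\[
\mathsf H(Z_{\text{column }\pi_{j+1}}\mid Z_{\text{other columns}})\ge N(\log_2q-1).
\]
The left side is the mean of $\log_2$ of the size of the fiber containing $Z$, and this size is at most $q^N$. By Markov's inequality, at least half of $\mc Z_k$ lies in fibers of size at least $(q/4)^N$. Keep only these fibers, for every $k$. This increases $\Phi$ by at most $K$ and gives (iv) in column $\pi_{j+1}$.

\emph{Step 4 (a new link).} Partition $\mc Z_{k^*}$ into \emph{planes}, according to the values outside columns $\pi_j$ and $\pi_{j+1}$. Each plane is a subset of $\A^N\times\A^N$. Step~3 kept at least half of $\mc Z_{k^*}$. By (F1), at least half of the remaining patterns lie in fibers in column $\pi_j$ of size at least $\frac18(q/128)^N$. By Step~3, a plane containing such a fiber satisfies the hypothesis of Lemma~\ref{l:link}. There are at least $|\mc Z_{k^*}|/(2q^{2N})$ such planes.

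Apply Lemma~\ref{l:link} to each of them with $\mc U=\{\mb u_1,\dots,\mb u_{j-1}\}$. At least a fraction $q^{-2N}$ of them yield the same $(\mb a,\mb a')$. Put
\[
\mb u_j:=\mb a'-\mb a,\qquad \Delta:=\mb u_j(\mb e_{\pi_j}-\mb e_{\pi_{j+1}})^\top .
\]
The new $\mc Z_{k^*}$ consists of the patterns $Z$ in these planes whose column $\pi_j$ equals $\mb a$ and for which $Z+\Delta$ lies in the old $\mc Z_{k^*}$. Replace $D_{k^*}$ by $D_{k^*}+\Delta$.

Properties (i) and (iv) follow from Lemma~\ref{l:link}, and (iii) holds because $\pi_{j+1}$ was unused. For (ii), take the matrix $B$ provided for the old pattern $Z$ and the matrix $A$ provided for the old pattern $Z+\Delta$. The step increases $\Phi$ by at most $\log_2(2q^{4N})=56N+1$.

It remains to justify Step~3. The increases of $\Phi$ in one passage total at most $60KN$. Together with the initial value, all increases so far total at most $60KNJ$. Since $\Phi\ge0$, there have been at most $60KNJ/s=60KRJ$ erasures. There are fewer than $J$ chain columns, so one of the $d=64KRJ$ columns is unused.
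\end{proof}

\begin{lem}[Effect of the erased cells]\label{l:err}
For every position, with chain $D$, some input consistent with its transcript satisfies $\|M-\rho D\|\le\epsilon$.
\end{lem}

\begin{proof}
Choose $Z_k\in\mc Z_k$, and take $A_k,B_k$ from (ii). By the product structure, this input is consistent with the transcript. The matrix $E:=\sum_k(A_k-B_k)-D$ equals $A_k-B_k$ on the cells erased for pair $k$, and is zero elsewhere.

By (iii), different bands of $E$ are supported on disjoint sets of columns, so $\|E\|$ is the largest norm of a band. Each band consists of $K$ groups of columns, the $k$-th taken from the corresponding band of $A_k-B_k$. Hence $\|E\|\le2C_0q\sqrt{Ks}$, and
\[
\rho\|E\|\le2C_0qm\sqrt{K/R}\le\epsilon.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{th1}}
Extend the protocol so that node~$1$ finally announces the first $d$ coordinates of $\wh{\mb x}$, rounded to a fixed $\epsilon$-net of the ball of radius~$2$. This adds at most $\lceil d\log_2(5/\epsilon)\rceil\le N$ bits. Apply Lemma~\ref{l:adv} to the extended protocol, and take the inputs given by Lemma~\ref{l:err} at stages $T$ and $J$.

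The matrix in~\eqref{kkt} is the identity plus a skew-symmetric matrix, so its inverse has norm at most $1$. By Lemma~\ref{l:chain}, replacing $\rho D$ by $M$ therefore moves the solution of~\eqref{kkt} by at most $\epsilon$. It follows that $\|\mb x^*\|,\|\mb y^*\|\le\sqrt{3/8}+\epsilon\le1$. Also $\|M\|\le\Gamma/4+\epsilon\le\Gamma/2$. Both inputs are thus admissible.

Suppose that the transcript at stage $T$ is complete. Then both inputs lead to the same announced vector, which is within $3\epsilon$ of the solutions for both exact chains. By Lemma~\ref{l:chain}, these solutions are at distance at least $\frac12\epsilon^{3/4}$, which exceeds $6\epsilon$ for $\epsilon\le10^{-5}$. This is a contradiction.

The transcript at stage $T$ therefore has $(T-1)KN$ bits. On the admissible input of that stage, the original protocol sends at least $(T-2)KN\ge c\,n\Gamma p_y\log\frac1\epsilon$ bits.\qed

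\subsection{Cost of \SK}
We need two standard tools. The first is proved in the Appendix.

\begin{lem}[Inexact acceleration]\label{l:acc}
Let $\mb u^*$ minimize $f+\psi$. If every evaluation of $\mc T$ in~\eqref{acc}, including the initial one, has error at most $\delta$, then the computed iterates satisfy
\[
\|\mb u^k-\mb u^*\|\le\sqrt L\Big(1-\frac1{2\sqrt L}\Big)^k\|\mb u^*\|+18L\delta .
\]
\end{lem}

\begin{lem}[A short list of sketches]\label{l:list}
Let $p_y\ge2$. There is a list of $2^r$ matrices $S$, with $r=\mc O(\log p_y)$ and $\mc O(p_x)$ rows each, with the following property. For every $\ol P$ of full column rank, at least two thirds of the list satisfy
\begin{equation}\label{embed}
\|S\|\le C\sqrt{p_y},\qquad Q\preceq\wt Q\preceq2Q .
\end{equation}
\end{lem}

\begin{proof}
Let $S$ have $p_s$ rows and independent $\mc N(0,1.44/p_s)$ entries, where $p_s$ is a large constant multiple of $p_x$. Fix $O\in\R^{p_y\times p_x}$ with orthonormal columns. With probability at least $0.9$, we have $\|S\|\le C\sqrt{p_y}$ and all singular values of $SO$ lie in $[1.1,1.3]$~\cite[Thms.~4.4.5 and 4.6.1]{Ver}.

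The set of such $O$ has a net of radius $1/(10C\sqrt{p_y})$ and size $\exp(\mc O(p_xp_y\log p_y))$. Draw $2^r$ independent copies of $S$, with $2^r$ a large multiple of $p_xp_y\log p_y$. By Hoeffding's inequality and a union bound, there is an outcome in which two thirds of the copies have the above property at each point of the net. Passing from the net to an arbitrary $O$ changes the singular values by at most $0.1$, so they lie in $[1,\sqrt2]$. Take for $O$ an orthonormal basis of the range of $\ol P$.
\end{proof}

\subsubsection{Proof of Theorems~\ref{th2} and~\ref{th3}}
Call a quantity \emph{polynomial} if it is at most $e^{\mc O(\ell)}$. For Theorem~\ref{th3}, node~$1$ picks $S$ from the list and broadcasts its index (if $p_y=1$, take $S=I$). Assume that~\eqref{embed} holds. This has probability at least $2/3$, and it is always true for $S=I$.

\emph{Averages.} To average vectors in $\R^p$ of norm at most $\Lambda\ge1$, each node rounds its vector to the lattice $(\delta/\sqrt p)\mathbb Z^p$, where $\delta\le1$. Partial sums are sent to a root along an in-tree, and the total is returned along an out-tree. All nodes obtain the same vector, with error at most $\delta$. Every message is one of at most $(Cn\Lambda/\delta)^p$ lattice points. For polynomial $\Lambda$ and $1/\delta$, an average thus costs $\mc O(np\ell)$ bits. Vectors of norm above $\Lambda$ are replaced by zero, so this cost bound holds even if~\eqref{embed} fails.

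\emph{Inner loop.} We have $I\preceq\wt Q\preceq2\gamma^2I$. The objective in line~5 is therefore $1$-strongly convex and $3\gamma^2$-smooth, and its minimizer has norm at most $\|\nabla G(\mb 0)+\mb b\|$. If $\|\mb b\|$ is polynomial, Lemma~\ref{l:acc} with $\psi=0$ shows that $\mc O(\gamma\ell)$ iterations give an error of $\delta$ times a polynomial.

\emph{Middle loop.} Let $\mb x^+$ be the exact result of lines 4--5, and write $\|\mb z\|_{\wt Q}^2:=\mb z^\top\wt Q\mb z$. Subtracting the optimality condition of~\eqref{xy} from that of line~5 gives
\begin{multline*}
\nabla G(\mb x^+)-\nabla G(\mb x(\mb y))+\wt Q(\mb x^+-\mb x(\mb y))\\=(\wt Q-Q)(\mb x-\mb x(\mb y)).
\end{multline*}
Take the inner product with $\mb x^+-\mb x(\mb y)$. Since $\nabla G$ is monotone and $0\preceq\wt Q-Q\preceq\frac12\wt Q$,
\[
\|\mb x^+-\mb x(\mb y)\|_{\wt Q}\le\tfrac12\|\mb x-\mb x(\mb y)\|_{\wt Q}.
\]
For polynomial $\|\mb y\|$, $\mc O(\ell)$ rounds thus evaluate~\eqref{xy} and~\eqref{Ty} with an error of $\delta$ times a polynomial. If $S=I$, one round suffices.

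\emph{Outer loop.} By Lemma~\ref{l:acc}, $\mc O(\sqrt\kappa\,\ell)$ calls to \textsc{Step} bring $\|\wh{\mb y}-\mb y^*\|$ down to $\delta$ times a polynomial. The map $\mb y\mapsto\mb v$ is nonexpansive and the objective in~\eqref{xy} is $1$-strongly convex, so $\mb x(\cdot)$ is $\Gamma$-Lipschitz. Since $\mb x(\mb y^*)=\mb x^*$, the same type of bound holds for $\|\wh{\mb x}-\mb x^*\|$.

As long as all earlier evaluation errors are at most $1$, these estimates bound the outer, middle, and inner iterates, in that order, by polynomials that do not depend on $\delta$. By Assumption~\ref{a3} and~\eqref{embed}, the same holds for the local vectors being averaged. We fix $\Lambda$ accordingly and then choose $\delta=e^{-C\ell}$ with $C$ large. By induction over the run, all evaluation errors are at most $1$, no vector is replaced by zero, and the final error is at most $\epsilon$.

\emph{Counting.} With a sketch from the list, the run uses $\mc O(\sqrt\kappa\,\ell^2)$ long averages and $\mc O(\gamma\sqrt\kappa\,\ell^3)$ short ones. With $S=I$, it uses $\mc O(\gamma\sqrt\kappa\,\ell^2)$ averages of length at most $p_y$. Both theorems follow.\qed

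\subsubsection{Proof of Corollary~\ref{cor}}
Theorems~\ref{th1} and~\ref{th3} give all claims except the last. Suppose that a protocol of cost $b$ uses $r$ coin flips in total. Run it for all $2^r$ outcomes. At least two thirds of the outputs of node~$1$ are within $\epsilon$ of $\mb x^*$. Hence node~$1$ can select an output that is within $2\epsilon$ of more than half of the outputs, and any such output is within $3\epsilon$ of $\mb x^*$. This protocol is deterministic, so Theorem~\ref{th1} gives $2^rb=\Omega(\gamma p_y)$. For $b=p_y(\log\gamma)^{\mc O(1)}$, we obtain $r\ge\log_2\gamma-\mc O(\log\log\gamma)$.\qed

\section{Conclusion}\label{s:con}
We have asked whether the conditioning of an averaged coupling matrix must be paid for in vectors of the long dimension. For deterministic protocols in polynomially large dimensions it must, and the cost is $n\gamma\sqrt\kappa\,p_y$ bits up to logarithms. A logarithmic number of coin flips moves the factor $\gamma$ to the short dimension. The range of small $p_x$ in Remark~\ref{r:dim} remains open. In particular, we do not know whether exchanging the matrices, as \GDA{} does, is deterministically optimal when $\gamma$ is of order $p_x$.

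\appendix
\subsection{Proof of Lemma~\ref{l:acc}}
Let $F:=f+\psi-\min(f+\psi)$ and $\nu:=\sqrt L$. The prox-gradient inequality~\cite[Thm.~10.16]{Beck} and the strong convexity of $f$ give, for all $\mb v,\mb w$,
\begin{equation}\label{pg}
F(\mc T(\mb v))+\tfrac L2\|\mb w-\mc T(\mb v)\|^2\le F(\mb w)+\tfrac{L-1}2\|\mb w-\mb v\|^2 .
\end{equation}
Define $\mc E(\mb u,\mb z):=F(\mb u)+\frac12\|\mb z-\mb u^*\|^2$. Given $\mb u\in\mathrm{dom}\,\psi$ and any $\mb z$, let
\[
\mb v=\frac{\nu\mb u+\mb z}{\nu+1},\quad \mb u^+=\mc T(\mb v),\quad \mb z^+=\nu\mb u^+-(\nu-1)\mb u .
\]
With $\mb w=(1-\frac1\nu)\mb u+\frac1\nu\mb u^*$, the left side of~\eqref{pg} equals $\mc E(\mb u^+,\mb z^+)$. On the right side,
\begin{align*}
F(\mb w)&\le(1-\tfrac1\nu)\big(F(\mb u)-\tfrac1{2\nu}\|\mb u-\mb u^*\|^2\big),\\
\tfrac{L-1}2\|\mb w-\mb v\|^2&\le\tfrac12(1-\tfrac1\nu)\big(\tfrac1\nu\|\mb u-\mb u^*\|^2+\|\mb z-\mb u^*\|^2\big).
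\end{align*}
The first bound is strong convexity. The second follows from $(\nu+1)(\mb v-\mb w)=\frac1\nu(\mb u-\mb u^*)+(\mb z-\mb u^*)$ and the Cauchy--Schwarz inequality. Hence $\mc E(\mb u^+,\mb z^+)\le(1-\frac1\nu)\mc E(\mb u,\mb z)$.

Let $\wt{\mb u}^k$ be the exact value of $\mc T$ that the computed iterate $\mb u^k$ approximates, with $\wt{\mb u}^{-1}=\wt{\mb u}^0$. Put $\mb z^k:=\nu\wt{\mb u}^k-(\nu-1)\wt{\mb u}^{k-1}$ and $\mc E_k:=\mc E(\wt{\mb u}^k,\mb z^k)$. The argument of $\mc T$ in~\eqref{acc} is within $3\delta$ of $(\nu\wt{\mb u}^k+\mb z^k)/(\nu+1)$. This amounts to perturbing $\mb z^k$ by at most $6\nu\delta$, so
\[
\sqrt{\mc E_{k+1}}\le\big(1-\tfrac1{2\nu}\big)\big(\sqrt{\mc E_k}+6\nu\delta\big).
\]
Thus $\sqrt{\mc E_k}\le(1-\frac1{2\nu})^k\sqrt{\mc E_0}+12L\delta$. Taking $\mb v=\mb 0$ and $\mb w=\mb u^*$ in~\eqref{pg} gives $\mc E_0\le\frac L2\|\mb u^*\|^2$. Since $\|\mb u^k-\mb u^*\|\le\sqrt{2\mc E_k}+\delta$, the lemma follows.\qed

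\end{document}
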